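# Sharp eigenspace criteria for uniform observability of parabolic systems with time-varying outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional system with constant real-spectrum dynamics is uniformly observable once its bounded output matrix is persistently exciting on every eigenspace. This paper determines when such a test gives final-state observability of a self-adjoint parabolic system with discrete spectrum. All output bounds are taken relative to a constant reference sensor. For measurable outputs and arbitrary eigenvalues $\lambda_k$, the test is valid exactly when a series built from the excitation windows, the excitation levels and the spectral gaps $g_k$ converges. Two further criteria concern regular spectra, for which $g_k\asymp\lambda_k/k\to\infty$. For differentiable outputs that excite the eigenspaces uniformly to a finite order, the exact condition is $\sum 1/(g_k\sigma(g_k))<\infty$, where a doubling weight $\sigma$ describes the regularity in time. For outputs analytic in a strip and exciting on a fixed window at nonincreasing levels $e^{-d_k}$, it is $\sum d_k/\lambda_k<\infty$. Each condition is necessary for the class: when it fails, some admissible output is observable in no time. For $\lambda_k=k^\alpha$ and Gevrey order $s$, the threshold is $\alpha>2-1/s$.

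**Keywords:** Uniform observability; Persistence of excitation; Parabolic systems; Müntz theorem; Gevrey classes

## 1. Introduction

Observability of a time-varying system involves the dynamics and the output together, and is seldom easy to verify. Observer design therefore relies on results that reduce it to persistence of excitation (PE) of the output alone. Hamel and Samson (2017, Lemma 2.7) gave such a result for constant dynamics with real spectrum. Berkane (2026, Theorem 1) found its exact form: a bounded measurable output matrix gives uniform observability if and only if it is PE on each eigenspace. Interactions between eigenspaces need not be examined, because one exponential eventually dominates the others.

Diffusion processes are a principal source of constant dynamics with real spectrum. They have infinitely many modes, however, and the dominant mode may keep changing throughout any observation window. A time-varying output can exploit these changes to make the modes cancel. The question is when it can do so for arbitrarily long times.

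For constant outputs the answer is classical. Under a gap condition, the moment method of Fattorini and Russell (1971) reduces final-state observability to modal conditions when the Müntz series $\sum1/\lambda_k$ converges. Dolecki (1973) showed that weakly measured modes produce a minimal observation time, and Ammar-Khodja et al. (2014) treated condensing eigenvalues. These arguments use families biorthogonal to exponentials, which no longer isolate the modes when each carries its own time-dependent coefficient.

Time-varying parabolic problems have mainly been studied through distributed measurements. See Beauchard et al. (2019) for moving sets, Gabel and Seelmann (2023) for an abstract formulation, Wang and Zhang (2026) for bounded potentials, and Agbo Bidi et al. (2026) for coupled equations. These works use sets of positive measure or spectral inequalities, and so do not cover outputs of finite rank. Castro and Zuazua (2004) reduce unique continuation from oscillating lower-dimensional sets to properties of eigenfunctions, which gives approximate controllability.

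This paper identifies the range of validity of the eigenspace test for self-adjoint dynamics with discrete spectrum, in three classes of outputs. Scalar outputs and multiple eigenvalues are allowed.

The first contribution concerns measurable outputs and requires no spacing assumption. If the $k$th eigenspace is excited on windows of length $\delta_k$ at level $e^{-d_k}$, with $d_k\geq6$, the test is valid exactly when $\sum(\delta_k+d_k/\hat g_k)<\infty$. Here $\hat g_k$ is the distance from $\lambda_k$ to the rest of the spectrum. The series also bounds the observation time.

The second contribution is an exact trade-off between spectral gaps and regularity in time. For regular spectra and uniform excitation of finite order, the condition is $\sum1/(g_k\sigma(g_k))<\infty$. The weight $\sigma$ is logarithmic for finitely many derivatives and is a power for Gevrey classes. As a consequence, an arbitrarily small $C^\infty$ modulation of a sensor can destroy observability of the one-dimensional heat equation in every time. A Gevrey modulation bounded away from zero cannot.

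The third contribution is a Müntz theorem with variable coefficients. For regular spectra and outputs analytic in a strip, PE on one fixed window, with nondecreasing $d_k$, suffices exactly when $\sum d_k/\lambda_k<\infty$. The minimal time is then the same as for the constant reference sensor.

In all three results, necessity refers to the whole class of outputs. An individual output may be observable although the series diverges.

The proofs follow the largest term of the modal expansion, as in Wiman–Valiron theory (Hayman, 1974). The measurable case adapts the gap argument of Erdős and Macintyre (1954) for power series, and the lowest modes are handled by the dominant-mode argument of Berkane (2026). The main new steps are a bound on how slowly the dominant index can decrease while the output stays small, and a construction that attains this bound.

Section 2 fixes the setting. Sections 3–5 state the three criteria, and Section 6 applies them to diffusion with one sensor. The proofs of the theorems occupy Appendices A–D.

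**Notation.** Hilbert spaces are real and are complexified when holomorphic functions are used. We write $\|f\|_R=\max_{|z|\leq R}\|f(z)\|$. The letters $B,c$ denote positive constants that may change from line to line. They never depend on the initial time, the initial state or a mode index. The relation $a\asymp b$ means $cb\leq a\leq Bb$.

## 2. Final-state observability and standard tools

Let $A$ be a positive self-adjoint operator with compact resolvent on an infinite-dimensional Hilbert space $X$. Denote its distinct eigenvalues by $0<\lambda_1<\lambda_2<\cdots$, its eigenspaces by $E_k$, and their linear span by $X_0$. Put
$$g_k=\lambda_{k+1}-\lambda_k,\qquad \hat g_1=g_1,\qquad \hat g_k=\min(g_{k-1},g_k)\quad(k\geq2).$$
Consider
$$\dot x=-Ax,\qquad y=C(t)x,\tag{1}$$
where each $C(t)$ maps $X_0$ linearly into a Hilbert space $Y$.

**Definition 1 (Uniform observability).** System (1) is *uniformly observable* (UO) in time $T$ if, for some $B$,
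$$\|e^{-AT}x\|^2\leq B\int_0^T\|C(t+s)e^{-As}x\|^2ds,\qquad t\geq0,\ x\in X_0.$$

In finite dimensions this is the usual Gramian condition. The inequality extends by density to $X$ when $C$ is bounded or admissible.

Modal gains typically grow or decay with $k$. We measure them against a constant *reference sensor* $H$, a linear map from $X_0$ into a Hilbert space that is injective on each $E_k$. The basic hypotheses are
$$\|C(t)v\|\leq\|Hv\|,\tag{2}$$
$$\frac1{\delta_k}\int_t^{t+\delta_k}\|C(s)v\|^2ds\geq e^{-d_k}\|Hv\|^2,\tag{3}$$
for all $k$, $v\in E_k$ and $t\geq0$. Condition (3) is PE on $E_k$ with window $\delta_k$ and level $e^{-d_k}$. Define
$$H_k=\min_{v\in E_k,\ \|v\|=1}\|Hv\|,\qquad T_H=\max\Big\{0,\ \limsup_k\frac{\log(1/H_k)}{\lambda_k}\Big\}.$$
Testing single eigenvectors shows that (2) excludes UO in any time $T<T_H$. We assume $T_H<\infty$ throughout.

Fix an initial time $t_{\rm in}$ and a nonzero state $x=\sum x_k\in X_0$, with $x_k\in E_k$. Measuring time from $t_{\rm in}$, the output is
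$$y(t)=\sum_k c_k(t)u_k(t),\qquad u_k(t)=a_ke^{-\lambda_kt}.\tag{4}$$
Here $a_k=\|Hx_k\|$ and $c_k(t)=C(t_{\rm in}+t)v_k$, where $x_k=a_kv_k$, $v_k\in E_k$ and $\|Hv_k\|=1$. The *maximal term* is $M(t)=\max_ku_k(t)$. The *central index* $k(t)$ is the least index attaining this maximum. Both are nonincreasing in $t$.

All counterexamples will have the following form. Choose unit vectors $e_k\in HE_k$ and scalar functions $c_k$, and define the *modulated sensor*
$$C(t)v=\big(c_k(t)\langle Hv,e_k\rangle,\ Hv-\langle Hv,e_k\rangle e_k\big),\qquad v\in E_k.\tag{5}$$
It inherits from the $c_k$ every upper bound and excitation bound used below. Every finite sum $\sum a_kc_k(t)e^{-\lambda_kt}$ with real $a_k$ is one of its outputs. If the eigenvalues are simple, the second component vanishes and the sensor is scalar.

**Lemma 1 (Modal bounds).** Let $\inf g_k>0$ and $T>\tau+T_H$. Suppose that $u_k(\tau)\leq B_k\|y\|_{L^2(0,T)}$ for all $k$ and all outputs (4), where $\log B_k=o(\lambda_k)$. Then (1) is UO in time $T$.

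*Proof.* One has $\|e^{-AT}x\|\leq\sum_kH_k^{-1}e^{-\lambda_k(T-\tau)}u_k(\tau)$, and $\sum_kH_k^{-1}e^{-\lambda_k(T-\tau)}B_k<\infty$. ∎

**Lemma 2 (Propagation of smallness).** Let $\Omega\subset\mathbb C$ be open and connected, $J\subset\Omega$ a nondegenerate compact segment, and $Q\subset\Omega$ compact. There are $B$ and $\theta\in(0,1)$ such that every bounded holomorphic $f:\Omega\to Y$ satisfies
$$\max_Q\|f\|\leq B\|f\|_{L^2(J)}^\theta\big(\sup_\Omega\|f\|\big)^{1-\theta}.$$

*Proof.* With $\max_J\|f\|$ in place of the $L^2$ norm, this is the two-constants theorem (Ransford, 1995). Cauchy's estimate for $f'$ gives $\max_J\|f\|^3\leq B\|f\|_{L^2(J)}^2\sup_\Omega\|f\|$. ∎

**Lemma 3 (Müntz–Szász theorem; Szász, 1916).** Let the numbers $\zeta_j$ be distinct, with positive real parts. The functions $e^{-\zeta_jt}$ span a dense subspace of $L^2(0,\infty)$ if and only if $\sum_j\operatorname{Re}\zeta_j/(1+|\zeta_j|^2)=\infty$.

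## 3. Measurable outputs with arbitrary spectrum

A dominant mode can escape detection in two ways. It can remain unmeasured for part of its excitation window, or it can be canceled by a neighboring mode. The second mechanism lasts for a time of order $d_k/\hat g_k$. The next theorem shows that the sum of these times decides the question.

**Theorem 1 (Measurable outputs).** Let $\delta_k>0$ and $d_k\geq6$, and put
$$\Sigma=\sum_k\Big(\delta_k+\frac{2d_k}{\hat g_k}\Big).$$

(a) If $\Sigma<\infty$, every measurable $C$ satisfying (2) and (3) gives UO in every time $T>T_H+\Sigma$.

(b) If $\Sigma=\infty$, there is a measurable modulated sensor satisfying (2) and (3) such that, for every $T$, some nonzero state has zero output on $[0,T]$.

The proof is given in Appendix A.

In particular, PE on a fixed window is never a valid test for all measurable outputs when there are infinitely many eigenvalues, however widely they are separated.

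**Remark 1 (Finite dimensions).** The proof also applies to finitely many eigenvalues, with $T_H=0$, and does not use orthogonality. For diagonalizable dynamics it gives an explicit window in Berkane (2026, Theorem 1): any $T>\Sigma$. The construction in part (b) produces zero output for a time at least one tenth of the sum obtained from $\Sigma$ by deleting its first and last terms.

## 4. Differentiable outputs with regular spectrum

The cancellations in Theorem 1 require coefficients that vary on the time scale $1/g_k$. Bounds on derivatives force such variations to be small.

We call the spectrum *regular* if
$$g_k\asymp\lambda_k/k\qquad\text{and}\qquad g_k\to\infty.$$
Examples are $\lambda_k=k^\alpha$ with $\alpha>1$, and $\lambda_k=k\log^a(k+1)$ with $a>0$.

To describe regularity in time, let $1\leq q_1\leq q_2\leq\cdots\leq\infty$ with $q_1<\infty$, and set
$$L_0=1,\qquad L_m=q_1\cdots q_m,\qquad \sigma(g)=1+\sup_{m\geq0}\log\frac{g^m}{L_m}.$$
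We assume that $\sigma$ is finite and *doubling*, meaning that $\sigma(2g)\leq B\sigma(g)$. The output is *of class $L$* if, for some $\beta\geq1$ and every $m$ with $L_m<\infty$,
$$\|C^{(m)}(t)v\|\leq\beta^m m!\,L_m\|Hv\|,\qquad t\geq0,\ v\in E_k,\ k\geq1.\tag{6}$$
For a finite number of bounded derivatives, $\sigma(g)\asymp\log g$ as $g\to\infty$. For the Gevrey class of order $s>1$, one has $L_m=m!^{s-1}$ and $\sigma(g)\asymp g^{1/(s-1)}$.

**Definition 2 (Excitation of finite order).** An output of class $L$ is *exciting of order $r\geq0$* if $L_{r+1}<\infty$ and, for some $\mu>0$,
$$\sum_{l=0}^r\|C^{(l)}(t)v\|^2\geq\mu\|Hv\|^2,\qquad t\geq0,\ v\in E_k,\ k\geq1.\tag{7}$$

This is a uniform version of the derivative-rank condition of Silverman and Meadows (1967), imposed on one eigenspace at a time. It implies (3) with a common window and level. Indeed, on a window of small length $\delta$, the Taylor polynomial of degree $r$ of $c_k$ has root mean square at least $c\delta^r$, while the remainder is at most $B\delta^{r+1}$.

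**Theorem 2 (Gaps versus regularity).** Let the spectrum be regular and let $\sigma$ be doubling.

(a) If
$$\sum_k\frac1{g_k\,\sigma(g_k)}<\infty,\tag{8}$$
then every output of class $L$ that is exciting of finite order gives UO in some finite time.

(b) If the series diverges, then for each $\varepsilon\in(0,1)$ there is a modulated sensor of class $L$, with $1-\varepsilon\leq c_k(t)\leq1$ for all $k$ and $t$, such that for every $T$ some nonzero state has zero output on $[0,T]$.

The proof is given in Appendix C and uses Appendix B.

The sensor in (b) is exciting of order zero. The form of (8) has a simple interpretation. A function of class $L$ can oscillate on the scale $1/g$ only with amplitude about $e^{-\sigma(g)}$. Cancellation to that accuracy requires about $\sigma(g)$ exponentials and lasts for a time $1/g$. Each mode therefore contributes $1/(g\sigma(g))$ to the time during which a solution can stay hidden.

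## 5. Analytic outputs and fixed excitation windows

For analytic outputs, ordinary PE on a fixed window becomes a valid test again. Write $\mathcal S_\omega=\{z:\operatorname{dist}(z,[0,\infty))<\omega\}$. We call $C$ *analytic in a strip* if, for some $\omega>0$, all the functions $C(\cdot)v$, $v\in E_k$, extend holomorphically to $\mathcal S_\omega$ and satisfy (2) there.

**Theorem 3 (Müntz criterion with variable coefficients).** Let the spectrum be regular, and let $d_k\geq1$ be nondecreasing.

(a) Suppose that
$$\sum_k\frac{d_k}{\lambda_k}<\infty.\tag{9}$$
Then every output that is analytic in a strip and satisfies (3) with a fixed window $\delta_k=\delta$ gives UO in every time $T>T_H$, and in no time $T<T_H$.

(b) If the series diverges, there is a $2\pi$-periodic modulated sensor, analytic in a strip and satisfying (3) with $\delta_k=2\pi$, that gives UO in no time.

The proof is given in Appendix D.

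For $C=H$ and $d_k=1$, condition (9) is the classical Müntz condition. In general, the excitation loss $d_k$ enters it as a multiplicity of the exponent $\lambda_k$ would.

**Remark 2 (Smoothness does not replace analyticity).** For every regular spectrum, part (a) fails if analyticity is replaced by bounds on each derivative that are uniform in $k$, even when $d_k$ is constant.

To see this, take a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Label $N+1$ consecutive high modes by $j=0,\dots,N$ in order of decreasing eigenvalue, and let $g$ be their smallest gap. Choose positive amplitudes with $u_j=u_{j+1}$ at $t=j+\frac12$, and put
$$e(t)=\sum_j\big(1-\chi(t-j)\big)\frac{u_j(t)}{\sum_iu_i(t)}.$$
On $[0,N+\frac12]$, the $j$th quotient is at most $e^{-g/2}$ when $|t-j|\geq1$, and each differentiation costs a factor $O(Ng)$. For sufficiently high modes, $e|_{[0,N]}$ therefore has a smooth compactly supported extension to $[0,\infty)$ with $C^N$ norm at most $1/2$.

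With this extension, set $c_j=(1-\chi(\cdot-j)-e)/2$. The output vanishes on $[0,N]$, whereas $c_j\geq1/4$ outside an interval of length four. Use disjoint groups of modes for $N=1,2,\dots$, and put $c_k=1$ for all other modes.

### 5.1 Factored outputs

Theorem 3 extends the factored-output tests of Hamel and Samson (2017) and Berkane (2026) to parabolic systems with analytic weights.

**Corollary 1 (Analytic output weighting).** Let the spectrum be regular with $\sum1/\lambda_k<\infty$, and let $H$ take values in $\mathbb R^p$. Let the real matrix function $\Theta$ have a bounded holomorphic extension to some $\mathcal S_\omega$. If $\Theta$ is PE on the subspaces $HE_k$ with a common window and level, in particular if it is PE on $\mathbb R^p$, then $C=\Theta H$ gives UO in every time $T>T_H$.

*Proof.* Divide $\Theta$ by its bound on $\mathcal S_\omega$ and apply Theorem 3 with constant $d_k$. ∎

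**Example 1 (One channel for double eigenvalues).** Take $A=1-\partial_\xi^2$ on the circle. Every constant scalar output vanishes on some eigenfunction. The reference sensor $Hx=(x(0),x'(0))$ has $T_H=0$. Corollary 1 shows that the scalar output $y=\cos t\;x(t,0)+\sin t\;x_\xi(t,0)$ gives UO in every positive time. The same holds for any PE row $\Theta$ that is bounded and holomorphic on some $\mathcal S_\omega$.

## 6. Case study: diffusion with one time-varying sensor

*Model.* On $(0,\pi)$, consider the spectral power of the Dirichlet Laplacian with a scalar measurement,
$$x_t+(-\partial_\xi^2)^{\alpha/2}x=0,\qquad y(t)=\int_0^\pi\psi(t,\xi)x(t,\xi)\,d\xi,\qquad\alpha>1.$$
Let
$$\psi(t,\xi)=\sqrt{2/\pi}\sum_kH_kc_k(t)\sin k\xi,\qquad \tfrac12\leq c_k(t)\leq1,$$
where the $H_k>0$ are square summable and $\log(1/H_k)=o(k^\alpha)$. For instance, one may take $H_k=1/k$. Every mode is measured at every instant, and $T_H=0$.

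**Proposition 1 (Thresholds for diffusion).** In each row below, with regularity bounds uniform in $k$ and $t$, all sensors of the class give UO in some time if and only if the stated condition holds.

| Regularity of the $c_k$ | Condition |
|---|---|
| Measurable | $\alpha>2$ |
| Each derivative bounded | $\alpha>2$ |
| Gevrey of order $s>1$ | $\alpha>2-1/s$ |
| Bounded and holomorphic on some $\mathcal S_\omega$ | every $\alpha>1$ |

In the last row, UO holds in every positive time.

*Proof.* Here $\lambda_k=k^\alpha$ and $g_k\asymp k^{\alpha-1}$. For $\alpha>2$, apply Theorem 1(a) with $\delta_k=k^{-2}$ and $d_k=6$. For $\alpha\leq2$, take $L_m=\exp(e^m-1)$. Then $\sigma(g)\asymp\log g\,\log\log g$ for large $g$, so the series (8) diverges, and Theorem 2(b) gives a counterexample for the first two rows. For Gevrey order $s$, the terms of (8) are comparable to $k^{-(\alpha-1)s/(s-1)}$. The last row follows from Theorem 3 after rescaling $H$. ∎

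*The heat equation.* The case $\alpha=2$ is critical. Theorem 2(b) destroys observability by a smooth modulation of arbitrarily small relative amplitude, while every Gevrey class in the table preserves it. For analytic sensors, the pointwise lower bound can be replaced by PE on a fixed window. Levels $\exp(-k/\log^2k)$ for large $k$ are sufficient, and levels $\exp(-k/\log k)$ are not.

*Control interpretation.* Suppose the assumptions on $\psi$ hold for all real $t$. By duality and time reversal (Dolecki and Russell, 1977), each positive statement gives null controllability of
$$z_t+(-\partial_\xi^2)^{\alpha/2}z=\psi(t,\xi)\,u(t)$$
by a scalar $L^2$ control, with cost independent of the starting time.

## 7. Conclusion

For self-adjoint parabolic dynamics with discrete spectrum, the validity of the eigenspace test is governed by a series that measures how long successive modes can hide one another. The series has been identified for measurable outputs with arbitrary spectrum, and for doubling regularity classes and analytic outputs with regular spectrum. As the regularity in time increases, the condition passes from summability of the reciprocal gaps to the Müntz condition.

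The results do not cover Jordan blocks or continuous spectrum. The optimal observation time in Theorem 2, and the exact criteria for smooth or analytic outputs with clustered eigenvalues, remain to be determined.

## Appendix A. Proof of Theorem 1

*Sufficiency.* Condition (3) is preserved when $\delta_k$ is replaced by an integer multiple. At the price of an arbitrarily small increase of $\Sigma$, we may thus assume $\delta_k\geq ck^{-2}$.

Put $t_k=\sum_{j>k}(\delta_j+2d_j/\hat g_j)$, so that $t_0=\Sigma$. Let $J_k$ be the interval of length $\delta_k$ centered in $[t_k,t_{k-1}]$. For $t\in J_k$,
$$g_i(t-t_i)\geq d_i\quad(i\geq k),\qquad g_i(t_i-t)\geq d_{i+1}\quad(i<k).$$
Given an output (4), choose $k$ to maximize $a_k\exp(-\sum_{i<k}g_it_i)$. Then
$$\frac{u_j(t)}{u_k(t)}\leq\begin{cases}\exp\big(-\sum_{i=k}^{j-1}g_i(t-t_i)\big),&j>k,\\[2pt] \exp\big(-\sum_{i=j}^{k-1}g_i(t_i-t)\big),&j<k.\end{cases}$$
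Consequently,
$$u_j(t)\leq e^{-d_k-6(|j-k|-1)}u_k(t),\qquad t\in J_k,\ j\neq k.\tag{10}$$
It follows that $\|y/u_k-c_k\|\leq3e^{-d_k}\leq\frac12e^{-d_k/2}$ on $J_k$. If $t^*$ is the right endpoint of $J_k$, condition (3) gives
$$\|y\|_{L^2(J_k)}\geq\tfrac12\sqrt{\delta_k}\,e^{-d_k/2}u_k(t^*).$$
Use (10) again, together with $\delta_k^{-1/2}\leq Bk$ and $ke^{-6|j-k|}\leq Bj$. For every $j$, this yields
$$u_j(\Sigma)\leq u_j(t^*)\leq Bj\,e^{d_j/2}\|y\|_{L^2(0,\Sigma)}.$$
Convergence of $\Sigma$ implies $g_j\to\infty$ and $d_j=o(\lambda_j)$. Lemma 1 applies.

*Necessity.* Put $\ell_k=\max\{\delta_k/2,\ d_k/(4\hat g_k)\}$, which is at least one tenth of the $k$th term of $\Sigma$. For a block of indices $p\leq k\leq p'$, define times by $t_{p'-1}=0$ and $t_{k-1}=t_k+\ell_k$ for $p<k<p'$. Choose positive amplitudes on the block with $u_k(t_k)=u_{k+1}(t_k)$ for $p\leq k<p'$.

On $[t_k,t_{k-1})$, the largest term is $u_k$. The second largest, denoted by $u^*$, is at least $e^{-\hat g_k\ell_k}u_k$. At each time in this interval, order the terms other than $u_k$ decreasingly and assign them the coefficients $\frac12,-\frac14,\frac14,-\frac14,\dots$. Their weighted sum lies in $[u^*/4,u^*/2]$. Choose $c_k(t)$ to cancel this sum. Then
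$$\tfrac14e^{-\hat g_k\ell_k}\leq|c_k(t)|\leq\tfrac12.$$
For $t\geq t_p$, set all coefficients of the block equal to one. The output vanishes on $[0,t_p)$.

Each $|c_k|$ is at least $1/4$ outside an interval of length $\ell_k$. If $\ell_k=\delta_k/2$, its mean square on every window is at least $1/32\geq e^{-d_k}$. Otherwise $|c_k|^2\geq e^{-d_k/2}/16\geq e^{-d_k}$ everywhere. Thus (2) and (3) hold. Since $\sum\ell_k=\infty$, the indices can be divided into disjoint blocks whose times $t_p$ tend to infinity. ∎

## Appendix B. Motion of the central index

The first lemma is an inequality in the spirit of Ingham (1936), with holomorphic coefficients.

**Lemma 4 (Separation of modes).** There is an absolute constant $B_0\geq16$ with the following property. Let $D\geq1$, $g>0$ and $R=B_0D/g$. Let finitely many $Y$-valued functions $f_j$ be holomorphic near $|z|\leq4R$, with $\|f_j\|_{4R}\leq e^D\|f_j\|_{2R}$. If the real numbers $\zeta_j$ satisfy $|\zeta_j-\zeta_k|\geq g|j-k|$, then $F(z)=\sum_jf_j(z)e^{-\zeta_jz}$ satisfies
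$$\max_j\|f_j\|_{2R}\leq e^{B_0D}\max_{-2R\leq\eta\leq2R}\|F(i\eta)\|.$$

*Proof.* Rescale so that $R=1$ and $g=B_0D$. Normalize $\max_j\|f_j\|_2=\|f_k\|_2=1$, and shift the exponents so that $\zeta_k=0$. With $n=\lfloor g/8\rfloor\geq2$, define
$$\mathcal Lf=\frac1{2\pi i}\int_{-i/2}^{i/2}f(z)(1+4z^2)^n\,\frac{e^{gz/2}-e^{-gz/2}}z\,dz.$$
The norm of $\mathcal Lf$ is at most $g$ times the maximum of $\|f\|$ on the segment.

On the circle $|z|=1/2$, one has $|1+4z^2|=4|\operatorname{Re}z|$. For $\zeta\geq g$,
$$\sup_{x\geq0}(4x)^ne^{-\zeta x/2}=\Big(\frac{8n}{e\zeta}\Big)^n\leq e^{-n}(g/\zeta)^n.$$
For $j\neq k$, move the contour to the right half-circle if $\zeta_j>0$, and to the left one otherwise. This gives $\|\mathcal L(f_je^{-\zeta_jz})\|\leq e^{-n}|j-k|^{-n}$. For $j=k$, move each exponential to the half-circle on which it decays. The residue at zero gives $\|\mathcal Lf_k-f_k(0)\|\leq e^{-n}$.

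The same argument applies at each center $i\eta$ with $|\eta|\leq1$. Hence
$$\max_{|\eta|\leq1}\|f_k(i\eta)\|\leq g\max_{|\eta|\leq2}\|F(i\eta)\|+5e^{-n}.$$
Since $\|f_k\|_2=1$ and $\|f_k\|_4\leq e^D$, Lemma 2 bounds the left side below by $e^{-BD}$, with $B$ absolute. A sufficiently large $B_0$ gives the claim. ∎

Assume from now on that the spectrum is regular. For a power of two $K\geq2$, put
$$\mathcal B=\{j:K/2\leq j\leq4K\},\qquad g=\min_{j\in\mathcal B}g_j.$$
Regularity gives $\lambda_{k+1}\leq(1+B/k)\lambda_k$. Therefore, for a constant $\Gamma\geq1$,
$$g\leq g_j\leq\Gamma g\quad(j\in\mathcal B),\qquad\lambda_K\asymp Kg,\qquad g\leq K^B.\tag{11}$$

**Proposition 2 (Time spent in a dyadic block).** Assume (2). For each large dyadic $K$, let $D\geq1$ and $S\leq DK$ be given, with $S/D\to\infty$, and put $R=B_0D/g$. Suppose that for every output (4), every $t\geq R$ and every $j\in\mathcal B$, there is a function $f_j$, holomorphic near $|z|\leq4R$, such that
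$$\begin{gathered}\|f_j\|_{4R}\leq e^D\|f_j\|_{2R},\qquad e^{-\kappa S}\leq\|f_j\|_{2R}\leq2,\\ \|c_j(t+s)-f_j(s)\|\leq e^{-S}\|f_j\|_{2R}\quad(-R\leq s\leq0),\end{gathered}\tag{12}$$
where $\kappa$ is a constant. Then there are $B$ and $K_1$ such that, whenever $\|y\|_{L^2(0,\tau)}<M(\tau)$ and $K\geq K_1$, the interval $\{t\in[0,\tau]:K\leq k(t)<2K\}$ has length at most $BRDK/S$.

*Proof.* We choose a large constant $P$ and then take $K$ large. Within the proof, $B$ and $c$ do not depend on $P$. Put $h=PR$ and $w=S/(PD)\leq K/P$.

Suppose that the interval is longer than $4hK/w=4P^2RDK/S$. It then contains $\lceil K/w\rceil$ consecutive intervals of length $2h$. On one of them, say $[t-h,t+h]$, the central index decreases by at most $w$. Normalize $M(t)=1$, and put
$$\lambda=\lambda_{k(t+h)},\quad\zeta_j=\lambda_j-\lambda,\quad\Delta=\lambda_{k(t-h)}-\lambda,\quad b_j=u_j(t).$$
Then $\Delta\leq\Gamma gw$, so $R\Delta\leq BS/P$. Moreover, $M(t+h)\leq e^{-\lambda h}$ and $M(t-h)\leq e^{(\lambda+\Delta)h}$. Comparing $u_j$ with $M$ at these two times gives
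$$b_j\leq e^{-h(|\zeta_j|-\Delta)}\qquad\text{for all }j.\tag{13}$$

*Lower bound.* Define
$$F(z)=\sum_{j\in\mathcal B}b_jf_j(z)e^{-\zeta_jz},\qquad\nu=\max_{j\in\mathcal B}b_j\|f_j\|_{2R}.$$
The index $k(t)$ shows that $\nu\geq e^{-\kappa S}$. Since $b_j\|f_j\|_{2R}\leq\nu^{1-5/P}(2b_j)^{5/P}$, inequality (13) gives
$$Z:=\sum_{j\in\mathcal B}b_j\|f_j\|_{2R}\,e^{4R|\zeta_j|}\leq2\nu e^{5\kappa S/P+5R\Delta}\sum_{j\in\mathcal B}e^{-R|\zeta_j|}\leq B\nu e^{BS/P}.$$
The last step uses $Rg\geq1$. We have $\|F\|_{4R}\leq e^DZ$, while Lemma 4 gives $\|F\|_{2R}\geq e^{-B_0D}\nu$. Lemma 2, rescaled by $R$, now yields
$$R^{-1/2}\|F\|_{L^2(-R,0)}\geq\nu e^{-B(D+S/P)}\geq\nu e^{-S/4}\tag{14}$$
for $P$ and then $K$ large. We may also assume $Z\leq\nu e^{S/4}$.

*Upper bound.* For $-R\leq s\leq0$, compare $F(s)$ with
$$e^{\lambda s}y(t+s)=\sum_jb_jc_j(t+s)e^{-\zeta_js}.$$
By (12) and $\|y\|_{L^2(0,\tau)}<M(t+h)\leq e^{-\lambda h}$,
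$$R^{-1/2}\|F\|_{L^2(-R,0)}\leq e^{-S}Z+R^{-1/2}e^{-\lambda h}+\sum_{j\notin\mathcal B}b_je^{R|\zeta_j|}.$$
For $j\notin\mathcal B$ and $P\geq8\Gamma$, one has $|\zeta_j|\geq gK/2\geq4\Delta$. By (13), the $j$th term of the last sum is at most $e^{-h|\zeta_j|/2}$. The gaps are bounded below, so this sum is at most $B(1+1/h)e^{-hgK/4}$.

By (11), $1/R\leq K^B$, and both $\lambda h$ and $hgK$ are at least $cPDK$. For large $P$ and $K$, each of the last two terms is therefore at most $e^{-(\kappa+1)S}\leq\nu e^{-S}$. The total is at most $3\nu e^{-3S/4}$. This contradicts (14), because $S\to\infty$. ∎

**Lemma 5 (The remaining modes).** In addition to the hypotheses of Proposition 2, assume that $\sum_KRDK/S<\infty$, the sum being over dyadic $K$, and that (3) holds with a fixed window $\delta$. For every $\tau>0$ there are $T_1>\tau+1$ and $B$ such that every output satisfies
$$M(\tau)\leq\|y\|_{L^2(0,\tau)}\qquad\text{or}\qquad M(\tau)\leq B\|y\|_{L^2(\tau+1,T_1)}.$$

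*Proof.* Choose a dyadic $K_0\geq K_1$ such that the bounds of Proposition 2 for $K\geq K_0$ sum to less than $\tau$. If the first alternative fails, then $k(\tau)<K_0$.

Choose $\ell\geq1$ such that $\sum_{j\neq k}e^{-\ell|\lambda_j-\lambda_k|}\leq\frac12e^{-d_k/2}$ for all $k<K_0$, and put $T_1=\tau+K_0(2\ell+\delta)$. Some $k<K_0$ is central throughout a subinterval of $[\tau,T_1]$ of length $2\ell+\delta$. On its middle part of length $\delta$, one has $u_j\leq e^{-\ell|\lambda_j-\lambda_k|}u_k$ for all $j$. Hence (3) gives
$$\|y\|_{L^2(\tau+1,T_1)}\geq\tfrac12\sqrt\delta\,e^{-d_k/2}M(T_1).$$
Finally, $M(T_1)\geq e^{-\lambda_{K_0}T_1}M(\tau)$. ∎

## Appendix C. Proof of Theorem 2

By (11) and doubling, (8) is equivalent to $\sum_KK/(g\sigma(g))<\infty$. Doubling also gives $\sigma(g)\leq Bg^a$ for large $g$ and some $a>0$. Thus, for each fixed $c>0$,
$$\sum_{K:\ \sigma(g)\geq cK}\frac1g<\infty.\tag{15}$$

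*Sufficiency.* We verify (12) with $D=r+2$, so that $R\asymp1/g$. Put $\gamma=1/(8\beta R)$, and let $m$ be the number of indices $l$ with $q_l\leq\gamma$. For large $K$, one has $m\geq r+1$. The sequence $L_l\gamma^{-l}$ is nonincreasing for $l\leq m$, and $L_m\gamma^{-m}=e^{1-\sigma(\gamma)}$.

Let $f_j$ be the Taylor polynomial of degree $m-1$ of $c_j(t+\cdot)$. By (6), its term of degree $l$ is at most $2^{-l}L_l\gamma^{-l}$ on $|z|\leq4R$. Hence $\|f_j\|_{4R}\leq2$. Moreover, $f_j=p_j+O(R^{r+1})$ on this disc, where $p_j$ is the part of degree at most $r$.

Cauchy's inequalities and (7) give $\|p_j\|_{2R}\geq cR^r$, while $\|p_j\|_{4R}\leq2^r\|p_j\|_{2R}$ because of its degree. For large $K$, it follows that
$$\|f_j\|_{4R}\leq e^D\|f_j\|_{2R},\qquad\|f_j\|_{2R}\geq cR^r.$$
The Taylor remainder on $[-R,0]$ is at most $e^{1-\sigma(\gamma)}$. Since $\sigma(\gamma)\geq(r+1)\log\gamma-B$, it is at most $Be^{-\sigma(\gamma)/(r+1)}\|f_j\|_{2R}$.

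We have $\sigma(\gamma)\asymp\sigma(g)$ and $\log g\leq B\min\{K,\sigma(g)\}$. Thus (12) holds with $S=\min\{K,c\sigma(g)\}\to\infty$ and a suitable $\kappa$. Furthermore,
$$\frac{RDK}S\leq B\Big(\frac K{g\sigma(g)}+\frac1g\Big).$$
The second term is bounded by the first when $\sigma(g)\leq K$, and is summable over the other $K$ by (15). Lemma 5 with $\tau=1$ and Lemma 1 prove (a).

*Necessity.* The construction has four steps.

*Step 1: cutoffs.* For large $g$ and $\rho\geq1/(30\Gamma g)$, there is a function $\chi:\mathbb R\to[0,1]$, equal to zero on $(-\infty,0]$ and to one on $[\rho,\infty)$, such that
$$|\chi^{(m)}|\leq e^{B\sigma(g)}\beta^mm!\,L_m\tag{16}$$
whenever $L_m<\infty$. The constants $B$ and $\beta$ do not depend on $g$.

We use iterated convolutions, as in Hörmander (1990, Section 1.3). Let the integer $G\geq2$ be a doubling constant for $\sigma$, and put $n=\lceil G^2\sigma(g)\rceil$. The number of indices with $q_m\leq\gamma$ is at most $\sigma(e\gamma)$. Hence $q_m>2^ig$ for $m>G^in$ and $i\geq0$, and so
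$$\sum_{m>n}\frac1{mq_m}\leq\frac{2\log G}g.$$
Set $\epsilon_m=2/(\beta ng)$ for $m\leq n$, and $\epsilon_m=2/(\beta mq_m)$ for $m>n$. For a large fixed $\beta$, these numbers sum to at most $\rho$.

Convolve the Heaviside function with the uniform probability measures on the intervals $[0,\epsilon_m]$. The result satisfies $|\chi^{(m)}|\leq\prod_{l\leq m}2/\epsilon_l$. For $m\leq n$, inequality (16) follows from $n^m\leq e^nm!$ and $g^m\leq e^{\sigma(g)}L_m$. Each further factor equals $\beta mq_m$, which preserves (16).

*Step 2: clusters.* Let $P$ be a large constant, to be fixed in Step 4. For each dyadic $K$, put $N=\lceil P\sigma(g)\rceil$. Discard the blocks $[K,2K)$ for which $N>K/(20\Gamma)$. By (15), the series $\sum K/(g\sigma(g))$ still diverges over the remaining blocks.

In each remaining block, choose at least $cK/N$ *clusters* of $N+1$ consecutive indices. Separate them from one another, and from the ends of the block, by at least $4\Gamma N$ indices. The eigenvalues of a cluster span an interval of length $W\in[Ng,\Gamma Ng]$, at distance at least $4W$ from those of any other cluster. Assign to the cluster the radius
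$$\rho=\frac N{30W}\in\Big[\frac1{30\Gamma g},\frac1{30g}\Big].$$
The sum of all radii diverges. We can therefore form disjoint finite groups of clusters, starting as high in the spectrum as we wish, whose sums of radii tend to infinity. It suffices to treat one group.

*Step 3: nearly vanishing sums.* Number the clusters of the group $i=1,\dots,I$ by increasing eigenvalue. Put $t_I=0$ and $t_{i-1}=t_i+(\rho_i+\rho_{i-1})/2$.

Choose a nonzero real combination $F_i$ of the $N_i+1$ exponentials $e^{-\lambda_kz}$ of cluster $i$, with a zero of order at least $N_i$ at $t_i$. Let $U_i$ be a term of $F_i$ of largest modulus at $t_i$. Rescale the $F_i$ successively so that $U_i=U_{i-1}$ at $t_i+\rho_i/2$. The choice of $U_i$ gives
$$|F_i(z)/U_i(z)|\leq(N_i+1)e^{W_i|\operatorname{Re}z-t_i|}.$$
With $\varepsilon_i=(N_i+1)e^{-N_i/30}$, we claim that
$$\begin{aligned}|F_i/U_i|&\leq\varepsilon_i&&\text{for }|z-t_i|\leq4\rho_i,\\ |F_i/U_{i-1}|&\leq\varepsilon_i&&\text{for }\operatorname{Re}z\geq t_i+\rho_i,\quad i>1,\\ |F_i/U_{i+1}|&\leq\varepsilon_i&&\text{for }\operatorname{Re}z\leq t_i-\rho_i,\quad i<I.\end{aligned}\tag{17}$$
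For the first line, Schwarz's lemma on the disc of radius $N_i/W_i=30\rho_i$ gives the bound $(N_i+1)(4e/30)^{N_i}\leq\varepsilon_i$. For the second, put $x=\operatorname{Re}z-t_i\geq\rho_i$. Separation of the clusters gives
$$|U_i/U_{i-1}|\leq e^{-4W_i(x-\rho_i/2)}\leq e^{-2W_ix},$$
so that $|F_i/U_{i-1}|\leq(N_i+1)e^{-W_i\rho_i}=\varepsilon_i$. The third line is symmetric.

*Step 4: exact cancellation.* Let $\chi_i$ be the cutoff of Step 1 for the radius $\rho_i$. Define
$$\chi_i^\pm(t)=\chi_i\big(\pm(t-t_i)-2\rho_i\big),\qquad\chi_i^0=1-\chi_i^+-\chi_i^-,$$
$$\varphi_i=\frac{\chi_i^0F_i+\chi_{i+1}^+F_{i+1}+\chi_{i-1}^-F_{i-1}}{U_i},$$
omitting terms with indices outside $1,\dots,I$. Give the mode of $U_i$ the coefficient $c_k=1-\varphi_i$, and give all other modes the coefficient one. The state corresponding to $\sum_iF_i$ is nonzero, and its output is
$$\sum_i(F_i-\varphi_iU_i)=\chi_1^+F_1+\chi_I^-F_I.$$
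This vanishes on $[0,t_1]$, and $t_1$ tends to infinity along the groups.

It remains to bound the $\varphi_i$. Each is a sum of at most three products of a cutoff with a quotient from (17). Consider a product involving $F_j$. The disc of radius $\rho_j$ about any point of the support of its cutoff lies in the corresponding region of (17). Cauchy's inequality therefore bounds the $m$th derivative of the quotient there by
$$\varepsilon_jm!\,\rho_j^{-m}\leq\varepsilon_je^{\sigma(1/\rho_j)}m!\,L_m.$$
Combine this with (16), Leibniz's rule and $L_lL_{m-l}\leq L_m$. The $m$th derivative of the product is at most
$$(N_j+1)e^{-N_j/30+B\sigma(g)}(2\beta)^mm!\,L_m,$$
where $g$ belongs to the block of cluster $j$, and $B,\beta$ do not depend on $P$.

Fix $P>60B$. The prefactor then tends to zero as $K\to\infty$. By starting sufficiently high in the spectrum, we obtain $|\varphi_i^{(m)}|\leq\frac\varepsilon2(2\beta)^mm!\,L_m$ in every group. Dividing all coefficients by $1+\varepsilon/2$ proves (b). ∎

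## Appendix D. Proof of Theorem 3

*Sufficiency.* Take $f_j(z)=c_j(t+z)$, so that the approximation error in (12) is zero. Apply Lemma 2 on the $\omega$-neighborhood of $[0,\delta]$, with $J=[0,\omega/4]$ and $Q=[0,\delta]$. Conditions (2) and (3) give $\|f_j\|_{\omega/4}\geq e^{-Bd_j}$.

By Hadamard's three-circles theorem, $\|f_j\|_{2s}/\|f_j\|_s$ is nondecreasing in $s$. For $j\in\mathcal B$ and $s\leq\omega/4$, it is therefore at most $e^D$, where $D=Bd_{4K}\geq1$. Monotonicity of $d_k$ and regularity of the spectrum give
$$R=\frac{B_0D}g\leq B\sum_{4K\leq k<8K}\frac{d_k}{\lambda_k}.$$
Thus $\sum_KR<\infty$, and in particular $2R\leq\omega/4$ for large $K$. Iterating the doubling bound and using $1/R\leq K^B$ gives
$$\|f_j\|_{2R}\geq e^{-BD\log K}\geq e^{-DK}$$
for large $K$. Hence (12) holds with $S=DK$, and Lemma 5 applies.

Given $T>T_H$, choose $\tau\in(0,1)$ with $3\tau<T-T_H$. On $\Omega=\mathcal S_\omega\cap\{\operatorname{Re}z>3\tau/2\}$,
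$$\|y(z)\|\leq M(\tau)\sum_ke^{-\lambda_k\tau/2}\leq BM(\tau).$$
In the second alternative of Lemma 5, apply Lemma 2 with $J=[2\tau,3\tau]$ and $Q=[\tau+1,T_1]$. This gives
$$M(\tau)\leq B\|y\|_{L^2(2\tau,3\tau)}^\theta M(\tau)^{1-\theta}.$$
In both alternatives, therefore, $M(\tau)\leq B\|y\|_{L^2(0,T)}$. Lemma 1 proves UO in time $T$. Failure for $T<T_H$ was noted in Section 2.

*Necessity.* Put $n_k=\lfloor\min(d_k,\lambda_k)/4\rfloor$. Since $2n_k+1\geq\min(d_k,\lambda_k)/4$,
$$\sum_k\sum_{|l|\leq n_k}\frac{\lambda_k}{1+\lambda_k^2+l^2}=\infty.$$
By Lemma 3, the exponentials $e^{-(\lambda_k+il)t}$ with $|l|\leq n_k$ remain complete after any finite number of indices $k$ is removed.

Start with $k_1=1$. Taking real parts of approximations to $-e^{-\lambda_{k_j}t}$, choose successively $k_{j+1}>k_j$ and real trigonometric polynomials $p_k$ of degree at most $n_k$, with $p_{k_j}=1$, such that
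$$\Big\|\sum_{k_j\leq k<k_{j+1}}p_k(t)e^{-\lambda_kt}\Big\|_{L^2(0,\infty)}\leq e^{-j\lambda_{k_j}}\|v_{k_j}\|.\tag{18}$$
Here $v_k\in E_k$ is determined by $Hv_k=e_k$, with $e_k$ as in (5).

Let $a_k=\sup_{|\operatorname{Im}z|\leq1}|p_k(z)|$. Put $c_k=p_k/a_k$, or $c_k=1$ if $p_k=0$. The Cauchy–Schwarz inequality for the Fourier coefficients gives
$$a_k^2\leq(2n_k+1)e^{2n_k}\,\frac1{2\pi}\int_0^{2\pi}p_k^2\,dt\leq\frac{e^{d_k}}{2\pi}\int_0^{2\pi}p_k^2\,dt.$$
The modulated sensor thus satisfies (2) on $\mathcal S_1$ and (3) with window $2\pi$.

The state $x^j=\sum_{k_j\leq k<k_{j+1}}a_kv_k$ has the output in (18), whereas $\|e^{-AT}x^j\|\geq e^{-\lambda_{k_j}T}\|v_{k_j}\|$. Letting $j\to\infty$ excludes UO in every time $T$. ∎
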